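\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\QED}{\hfill\ensuremath{\square}}

\title{Classical explanations of $n$-qubit Bell correlations can require
quadratically many hidden influences of constant strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pearl and Cavalcanti showed that every classical causal model of a
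no-signalling Bell violation contains a fine-tuned causal connection, for any
number of parties. Their theorem guarantees one connection, of unspecified
strength. We determine, up to constant factors, how far this can be improved
for $n$ parties with binary settings and outcomes. The strength of a connection
is the probability that flipping one party's setting flips another party's
outcome, with the hidden state held fixed, maximised over contexts. We construct
$n$-qubit states, with two Pauli measurements per qubit, for which every
hidden-variable model has $\Omega(n^2)$ connections of strength $\Omega(1)$.
This order is optimal, and the bound survives a small constant error rate at
every party. It follows that every acyclic classical causal model of these
correlations, retrocausal and superdeterministic ones included, is unfaithful to
$\Omega(n^2)$ elementary no-signalling conditions. Other states force a total
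influence of $\Omega(n^{3/2})$ within a single context and, for exact models,
of $\Omega(n^{4/3}/\log n)$ on average over uniformly random settings. We do not
know whether these last two bounds are optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

A classical account of a Bell inequality violation must connect some party's
setting to another party's outcome, and must then conceal that connection, since
no signal is observed. Wood and Spekkens~\cite{WS} made this precise as a failure
of \emph{faithfulness}, or \emph{no fine-tuning}, in causal models.
Cavalcanti~\cite{Cav} extended the argument to Kochen-Specker contextuality, and
Pearl and Cavalcanti~\cite{PC} to any number of parties or measurements per
context.

One reason given in~\cite{PC} for treating many parties is that fine-tuning might
quantify the resources wasted in a classical simulation of a large quantum
system. Yet the theorem says the same for $n$ parties as for two: at least one
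connection is hidden. A measure of the strength of such connections is available.
Jones~\cite{Jones} defined \emph{direct influence} as the probability that a
change of context changes an outcome, and used it to formalise the generalised
no-fine-tuning principle of~\cite{Cav}. A related measure was studied for two
parties by Chaves, Kueng, Brask and Gross~\cite{CKBG}. We ask how much hidden
influence $n$ qubits can force.

The familiar examples force an amount at most linear in the number of qubits.
Greenberger-Horne-Zeilinger (GHZ) correlations exclude large classes of
communication patterns~\cite{Svet,JLM,BBGP}, but $n-1$ connections into a single
party reproduce them. Chaves, Cavalcanti and Aolita~\cite{CCA} exclude this
pattern for three parties by giving each pair its own Bell test. Doing so for
more parties costs new qubits for every forced connection. Another line of work
places a Bell test between distant parties by measuring the parties in
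between~\cite{Barrett,BGK,BGKT}. It shows that long-range dependences must exist,
even under noise~\cite{BGKT}. Those arguments do not make any one dependence
strong, because a model can vary from run to run the intermediate outcome that it
adjusts.

Here we show that the answer is quadratic. For suitable $n$-qubit states, a
constant fraction of all setting-outcome pairs must be linked by an influence of
constant strength, where each pair may be tested in its own context. The idea is
to let any two parties, one from each of two large groups, be entangled by
swapping, and to record the result of the swap in an error-correcting code. A
model must then either link the two parties or rewrite the record, and rewriting
the record changes a constant fraction of all outcomes. A second construction
gives superlinear bounds when all pairs are tested in the same context. For
binary settings and outcomes, we know of no published quadratic bound on total
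strength, and of no superlinear bound in a single context.

Section~\ref{sec:cms} recalls the facts about causal models that we need.
Section~\ref{sec:framework} defines hidden influence and relates it to arbitrary
causal graphs. The results are stated in Section~\ref{sec:main}, motivated by an
example in Section~\ref{sec:example}, and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:conclusion} discusses their consequences and limits.

\section{Causal models}\label{sec:cms}

A causal structure is a directed acyclic graph (DAG) whose nodes are random
variables, which we take to be discrete. A distribution is \emph{compatible} with
the graph if it has the form $\prod_v P(v\mid\Pa(v))$, where $\Pa(v)$ is the set
of parents of $v$. The conditional independences shared by all compatible
distributions are given by d-separation, written
$(\bm{R}\ind\bm{S}\mid\bm{Z})_d$.

We use the following criterion of Lauritzen, Dawid, Larsen and
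Leimer~\cite{LDLL}. The \emph{moral graph} of a DAG is obtained by joining any two
nodes that have a common child and then forgetting all directions. For disjoint
sets of nodes, $(\bm{R}\ind\bm{S}\mid\bm{Z})_d$ holds if and only if $\bm{Z}$ meets
every path from $\bm{R}$ to $\bm{S}$ in the moral graph of the sub-DAG formed by
$\bm{R}\cup\bm{S}\cup\bm{Z}$ and its ancestors.

\section{Causal framework for hidden influence}\label{sec:framework}

Party $i\in\{1,\dots,n\}$ has a setting $X_i$ and an outcome $A_i$, both in
$\{0,1\}$. A \emph{context} is a string $x\in\{0,1\}^n$ of settings, and
$x^{\oplus j}$ is $x$ with its $j$th bit flipped. A \emph{phenomenon} is a joint
distribution of settings and outcomes in which every context has positive
probability. Our bounds depend only on the conditionals $\mc{P}(a|x)$. A
phenomenon is \emph{no-signalling} if the distribution of the outcomes of each
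set of parties depends only on the settings of that set.

As in~\cite{PC}, a \emph{classical causal model} of a phenomenon consists of any
DAG on the settings, the outcomes and some latent variables, together with a
compatible distribution that has the phenomenon as its marginal. Settings may
have parents, so superdeterministic models are included, as are retrocausal ones.

\begin{defin}[Hidden connection]
Let $i\neq j$, and let $\bm{X}_{\setminus j}$ denote all settings but $X_j$. A
classical causal model has a \emph{hidden connection} $j\to i$ if
$(A_i\ind X_j\mid\bm{X}_{\setminus j})_d$ fails in its graph.
\end{defin}

The corresponding conditional independence holds in every no-signalling
phenomenon. Each hidden connection is then a separate violation of faithfulness.

To assign a strength to a connection, we compare the outcomes of different
contexts in the same hidden state. The next definition is that of
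Jones~\cite{Jones}, applied to contexts that differ in one setting.

\begin{defin}[Response model and influence]
A \emph{response model} of $\mc{P}$ consists of a random variable $\lambda$ and
functions $F=(F_1,\dots,F_n)$ such that $F(x,\lambda)$ has distribution
$\mc{P}(\cdot|x)$ for every fixed $x$. For $i\neq j$, the \emph{influence} of
$X_j$ on $A_i$ in context $x$, and its \emph{strength}, are
\begin{equation}
\Delta_{ij}(x)=\Pr_\lambda\big[F_i(x,\lambda)\neq F_i(x^{\oplus j},\lambda)\big],
\qquad \Delta_{ij}=\max_x\Delta_{ij}(x).
\end{equation}
The \emph{total strength} is $\sum_{i\ne j}\Delta_{ij}$. The \emph{total influence
in context $x$} is $I(x)=\sum_{i\neq j}\Delta_{ij}(x)$.
\end{defin}

A response model is a deterministic hidden-variable model with no locality
restriction. Any randomness in the responses can be absorbed into $\lambda$. It is
pointed out in~\cite{PC} that such models single out one kind of causal graph.
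The following proposition lets us transfer lower bounds from them to all graphs.

\begin{prop}\label{prop:normal}
For every classical causal model of a phenomenon there is a response model of
the same phenomenon in which $F_i$ depends only on $\lambda$, on $x_i$, and on
those $x_j$ for which the causal model has a hidden connection $j\to i$.
\end{prop}

With no hidden connections this gives a local model, which recovers the theorem
of~\cite{PC} for our scenario. Reductions of a similar kind, for graphs with a
single latent variable, appear in~\cite{CCA}. The upper bound that we shall match
comes from the standard simulation that treats the parties in sequence.

\begin{prop}\label{prop:upper}
Every no-signalling phenomenon has a response model of total strength at most
$n(n-1)/2$, and a classical causal model with at most $n(n-1)/2$ hidden
connections.
\end{prop}

Finally, we allow models to be inexact.

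\begin{defin}[Closeness]
A phenomenon $\mc{Q}$ is \emph{$p$-close} to $\mc{P}$ if, for every context $x$,
there are jointly distributed strings $a\sim\mc{P}(\cdot|x)$ and
$a'\sim\mc{Q}(\cdot|x)$ with $\Pr[a_i\neq a_i']\le p$ for every $i$.
\end{defin}

This covers an error of $p$ in total variation distance in each context. It also
covers flipping each outcome independently with probability $p$, which preserves
no-signalling but typically alters about $pn$ outcomes in every run.

\section{Main results}\label{sec:main}

Below, $p_0=10^{-6}$ and $c>0$ is an absolute constant. We have not optimised
either of them.

\begin{thm}\label{thm:main}
For all sufficiently large $n$ there is a pure $n$-qubit state such that the
phenomenon $\mc{P}_n$, in which each party measures $\sigma_x$ or $\sigma_y$ on
one qubit, has the following property. In every response model of every
phenomenon $p_0$-close to $\mc{P}_n$, at least $cn^2$ ordered pairs $(i,j)$ have
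$\Delta_{ij}\ge c$.
\end{thm}

Theorem~\ref{thm:main} and Proposition~\ref{prop:upper} settle the order of
growth.

\begin{cor}\label{cor:theta}
The least total strength of a response model, maximised over $n$-party phenomena
with binary settings and outcomes, is $\Theta(n^2)$. This holds whether the
maximum is over quantum phenomena or over all no-signalling phenomena.
\end{cor}

Proposition~\ref{prop:normal} gives a statement about arbitrary causal graphs,
even if the graph is redrawn in each run, independently of the settings.

\begin{cor}\label{cor:dag}
Let $\mc{Q}$ be $p_0$-close to $\mc{P}_n$. Every classical causal model of
$\mc{Q}$ has at least $cn^2$ hidden connections. More generally, suppose that
$\mc{Q}(a|x)=\sum_k q_k\mc{Q}_k(a|x)$ is a mixture of phenomena with classical
causal models $\Gamma_k$. Then, for at least $cn^2$ pairs $(i,j)$, the models
$\Gamma_k$ with a hidden connection $j\to i$ have total weight at least $c$.
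\end{cor}

In Theorem~\ref{thm:main}, different pairs may attain their strengths in different
contexts. The total remains superlinear without this freedom.

\begin{thm}\label{thm:context}
For all sufficiently large $n$, each of the following holds for some pure
$n$-qubit state, with each party measuring $\sigma_z$ or $\sigma_x$ on one qubit.
\begin{enumerate}
\item[(a)] Every response model of every phenomenon $p_0$-close to the quantum
one has a context $x$ with $I(x)\ge cn^{3/2}$.
\item[(b)] Every response model of the exact quantum phenomenon satisfies
$2^{-n}\sum_x I(x)\ge cn^{4/3}/\log n$.
\end{enumerate}
\end{thm}

In case (b), suppose that the settings are fair coins and that one party, chosen
at random, reverses its choice. The statistics of the other parties do not
change. In every response model, however, an expected $\Omega(n^{1/3}/\log n)$ of
their outcomes do.

\section{Example scenario based on entanglement swapping}\label{sec:example}

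Take an even number $m$ of parties, called \emph{terminals}, each sharing the state
$(\ket{00}+\ket{11})/\sqrt2$ with a central station. Apply
$T=\mathrm{diag}(1,e^{\ii\pi/4})$ to each terminal $v>m/2$. The station chooses
$u\le m/2<v$ and makes a Bell measurement on the partners of $u$ and $v$. This
swaps the entanglement~\cite{swap}: it yields a \emph{label}
$(\alpha,\beta)\in\{0,1\}^2$ and leaves $u$ and $v$ in the state
\begin{equation}\label{eq:pair}
\ket{\psi_{\alpha\beta}}=\frac{1}{\sqrt2}\,(1\otimes T)
\Big(\ket{0,\alpha}+(-1)^\beta\ket{1,1\oplus\alpha}\Big).
\end{equation}
Let outcome $a$ of setting $x$ correspond to the vector
$(\ket0+(-1)^a\,\ii^x\ket1)/\sqrt2$, so that the two settings measure $\sigma_x$
and $\sigma_y$. If $u$ and $v$ use settings $s$ and $t$, the expectation of
$(-1)^{a_u+a_v}$ is
\[
(-1)^\beta\cos\!\Big[\frac{\pi}{2}\Big(s+(-1)^\alpha\big(t-\tfrac12\big)\Big)\Big]
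=\frac{(-1)^{st+\alpha s+\beta}}{\sqrt2}.
\]
Hence, for each $s$ and $t$, the relation
\begin{equation}\label{eq:win}
a_u+a_v=st+\alpha s+\beta \pmod 2
\end{equation}
holds with probability $\cos^2(\pi/8)>0.85$. This is a Clauser-Horne-Shimony-Holt
test~\cite{CHSH}. If the label is fixed, $a_u$ does not depend on $t$, and $a_v$
does not depend on $s$, then the four instances of~\eqref{eq:win} add up to $0=1$.

There are $m^2/4$ such tests, but they do not force $m^2/4$ connections. The
outcomes of the terminals, taken alone, are uniformly random. A model can fix
them in advance and let the label depend on the settings, which needs only $m$
connections, all ending at the station.

We shall replace the station by $O(m)$ single-qubit parties whose outcomes encode
the label, so that changing it requires changing more than $m$ outcomes. The two
ways of passing the tests then cost the same, up to a constant factor.

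\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

The station is built from the linear forms of the following lemma. When a form
occurs in a congruence modulo $4$, its values are read as the integers $0$ and $1$.

\begin{lem}\label{lem:code}
For every $m\ge1$ there are a finite vector space $V$ over $\F_2$ and linear forms
$b_1,\dots,b_m,y,\ell_1,\dots,\ell_N$ on $V$, with $N\le3264\,m$, such that:
\begin{enumerate}
\item[(i)] the forms $b_1,\dots,b_m,y$ are linearly independent;
\item[(ii)] for each $u$ there are integers $r^u_1,\dots,r^u_N$ such that
$\sum_z r^u_z\,\ell_z\equiv 2\,y\,b_u \pmod 4$ at every point of $V$;
\item[(iii)] if a sum of at most $m$ of the $\ell_z$ lies in
$W=\mathrm{span}(b_1,\dots,b_m,y)$, then it is zero.
\end{enumerate}
\end{lem}

Property (ii) allows single-qubit measurements to address any chosen terminal, and
(iii) protects the result. The lemma is an application of the multiplication
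property of algebraic-geometry codes. That method is used in secret
sharing~\cite{CC} and in quantum codes with addressable transversal
gates~\cite{HVWZ,LWC}, and we claim no novelty for it.

\paragraph{Proof of Lemma~\ref{lem:code}.}
For every $k\ge1$, the tower of Garcia and Stichtenoth~\cite{GS} contains a
function field over $\F_{64}$ of genus $g<8^k$ with at least $7\cdot8^k$ rational
places. Choose $k$ with $2m\le8^k\le16m$, and put
\[
e=2m+2g-1,\qquad M=2e+1<68m.
\]
Since $1+m+M=5m+4g\le7\cdot8^k$, we can choose distinct rational places
$P_\infty$, $P_1,\dots,P_m$, $Q_1,\dots,Q_M$. Write $\mc{L}_e$ for the space of
functions whose only possible pole is at $P_\infty$ and has order at most $e$. We
need two standard facts~\cite{Sti}.
\begin{enumerate}
\item[(R1)] The values of a function in $\mc{L}_e$ can be prescribed freely at any
$2m$ or fewer rational places other than $P_\infty$. This follows from the
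Riemann-Roch theorem, since $e-2m\ge2g-1$.
\item[(R2)] A function in $\mc{L}_{2e}$ that vanishes at $Q_1,\dots,Q_M$ is zero,
since $M>2e$.
\end{enumerate}

Let $V$ consist of the pairs $(f,h)\in\mc{L}_e\times\mc{L}_e$ such that every
$f(P_u)$ lies in $\F_2$ and $h(P_1)=\dots=h(P_m)\in\F_2$. Put $b_u=f(P_u)$ and
$y=h(P_1)$. Property (i) follows from (R1).

Fix a basis $\theta_1,\dots,\theta_6$ of $\F_{64}$ over $\F_2$. Let $f_{q\mu}$ and
$h_{q\nu}$ be the coordinates of $f(Q_q)$ and $h(Q_q)$ in this basis. The list
$\ell_1,\dots,\ell_N$ contains, for each $q$, the $6+6+36$ forms $f_{q\mu}$,
$h_{q\nu}$ and $f_{q\mu}\oplus h_{q\nu}$. Thus $N=48M\le3264\,m$.

To prove (ii), fix $u$. By (R2), evaluation at $Q_1,\dots,Q_M$ is injective on
$\mc{L}_{2e}$. So there are $\rho_q\in\F_{64}$ with
$\varphi(P_u)=\sum_q\rho_q\varphi(Q_q)$ for all $\varphi\in\mc{L}_{2e}$. Take
$\varphi=fh$ and apply an $\F_2$-linear map $\tau:\F_{64}\to\F_2$ with
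$\tau(1)=1$. This gives
\[
y\,b_u\equiv\sum_{q,\mu,\nu}\tau(\rho_q\theta_\mu\theta_\nu)\,f_{q\mu}h_{q\nu}
\pmod 2 .
\]
Multiply by $2$ and substitute the integer identity
$2f_{q\mu}h_{q\nu}=f_{q\mu}+h_{q\nu}-(f_{q\mu}\oplus h_{q\nu})$ to obtain (ii).

To prove (iii), note that a sum of at most $m$ of the $\ell_z$ involves at most $m$
places $Q_q$. By (R1), every value of $(b_1,\dots,b_m,y)$ is attained by a pair
$(f,h)\in V$ that vanishes at those places. The sum is zero on all these pairs. If
it lies in $W$, it is therefore the zero form. \QED

\paragraph{Step 1.}
We define the state. Let $m$ be the largest even integer with $3265\,m\le n$.
There are $m$ terminals and $N$ \emph{helpers}. Their joint state is obtained by
normalising
\begin{equation}
\sum_{\omega\in V}\ket{b_1(\omega),\dots,b_m(\omega)}\otimes
\ket{\ell_1(\omega),\dots,\ell_N(\omega)}
\end{equation}
and applying $T$ to each terminal $v>m/2$. Any remaining parties hold $\ket0$.
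All parties measure as in Section~\ref{sec:example}.

\paragraph{Step 2a.}
Fix terminals $u\le m/2<v$. For each helper $z$, define bits $x_z$ and $k_z$ by
\[
r^u_z+r^v_z\equiv x_z+2k_z\pmod4 .
\]
Let $x^{st}$ be the context in which helper $z$ has setting $x_z$, the terminals
$u$ and $v$ have settings $s$ and $t$, and all other settings are $0$. For a string
$a\in\{0,1\}^N$ of helper outcomes, define the linear form
\[
L_a=\sum_z(a_z+k_z)\,\ell_z \pmod 2 .
\]
The amplitude for a helper in the basis state $\ket{\ell}$ to give outcome $a_z$ is
$(-1)^{a_z\ell}(-\ii)^{x_z\ell}/\sqrt2$. By Lemma~\ref{lem:code}(ii),
\[
\prod_z(-1)^{a_z\ell_z}(-\ii)^{x_z\ell_z}=(-1)^{y(b_u+b_v)+L_a}.
\]
Apart from the $T$ gates, the outcome $a$ therefore leaves the terminals in a
vector proportional to
\begin{equation}\label{eq:steer}
\sum_{\omega\in V}(-1)^{y(\omega)(b_u(\omega)+b_v(\omega))+L_a(\omega)}\,
\ket{b_1(\omega),\dots,b_m(\omega)}.
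\end{equation}

\paragraph{Step 2b.}
Sum~\eqref{eq:steer} over each coset of the common kernel of $b_1,\dots,b_m,y$.
The result is zero unless $L_a$ vanishes on that kernel, that is, unless
$L_a\in W$. Call such strings $a$ \emph{admissible}. They are the only ones that
occur in the quantum experiment.

For admissible $a$, write $L_a=\alpha y+\sum_w\eta_wb_w$. By
Lemma~\ref{lem:code}(i), this expression is unique and $(b_1,\dots,b_m,y)$ takes
all values equally often. Summing over $y$ shows that~\eqref{eq:steer} is
proportional to
\[
\sum_{b\in\{0,1\}^m:\ b_u\oplus b_v=\alpha}(-1)^{\eta\cdot b}\,\ket b .
\]
With the $T$ gates restored, $u$ and $v$ are in the state~\eqref{eq:pair}, where
$\beta=\eta_u\oplus\eta_v$. We call $(\alpha,\beta)$ the label of $a$. In each
context $x^{st}$, relation~\eqref{eq:win} then holds with probability greater than
$0.85$.

\paragraph{Step 3.}
We now allow errors. If two admissible strings $a,a'$ differ in at most $m$
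places, then $L_a+L_{a'}$ is a sum of at most $m$ of the $\ell_z$ and lies in $W$.
By Lemma~\ref{lem:code}(iii), the two strings have the same label. We may
therefore give every string within Hamming distance $m/4$ of an admissible string
the label of that string. Other strings have no label. Two strings with different
labels differ in more than $m/2$ places.

Say that the outcomes in context $x^{st}$ \emph{pass} if the helper string has a
label and~\eqref{eq:win} holds for that label. A passing quantum outcome still
passes after errors that spare $u$ and $v$ and affect at most $m/4$ helpers. By
Markov's inequality, any phenomenon $p_0$-close to $\mc{P}_n$ passes in each of the
four contexts with probability at least
\begin{equation}\label{eq:pass}
0.85-2p_0-\frac{4p_0N}{m}\ \ge\ 0.85-13058\,p_0\ >\ \frac45 .
\end{equation}

\paragraph{Step 4.}
Take any response model of such a phenomenon. For a terminal $w$, let
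$H_w=\sum_z\Delta_{zw}$, where the sum is over helpers. This quantity does not
depend on the pair being tested.

By~\eqref{eq:pass}, with probability at least $1/5$ over $\lambda$, the outcomes
$F(x^{st},\lambda)$ pass in all four contexts. Since the four instances
of~\eqref{eq:win} would otherwise add up to $0=1$, one of the following then
occurs.
\begin{enumerate}
\item For some $s$, flipping $t$ changes the outcome of $u$. This has probability
at most $2\Delta_{uv}$.
\item For some $t$, flipping $s$ changes the outcome of $v$. This has probability
at most $2\Delta_{vu}$.
\item Flipping $s$ or $t$ changes the label, and so changes more than $m/2$ helper
outcomes. By Markov's inequality, each of the two flips of $s$ does this with
probability at most $2H_u/m$, and each of the two flips of $t$ with probability at
most $2H_v/m$.
\end{enumerate}
It follows that
\begin{equation}\label{eq:tradeoff}
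2\Delta_{uv}+2\Delta_{vu}+\frac4m\,(H_u+H_v)\ \ge\ \frac15 .
\end{equation}

\paragraph{Step 5.}
Sum~\eqref{eq:tradeoff} over the $m^2/4$ pairs $u\le m/2<v$. Each terminal belongs
to $m/2$ pairs, so every $\Delta_{ij}$ that appears has total coefficient $2$.
Hence
\begin{equation}
\sum_{i\neq j}\Delta_{ij}\ \ge\ \frac{m^2}{40}.
\end{equation}
For large $n$ we have $m\ge n/4000$, so the right-hand side is at least $2cn^2$
whenever $c\le10^{-10}$. The pairs with $\Delta_{ij}<c$ contribute less than
$cn^2$, and each other pair contributes at most $1$. At least $cn^2$ pairs
therefore have $\Delta_{ij}\ge c$. \QED

\subsection{Proof of Theorem~\ref{thm:context}}

We start from separate Bell tests between many pairs of players, as
in~\cite{CCA}, and encode all the qubits of each player into one block of
single-qubit parties. Changing the result of even one test then changes many
outcomes in a block. The encoding is a random Calderbank-Shor-Steane
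code~\cite{CS,Steane}. Both parts of the theorem use the same argument, with
different integer parameters $m,k,d$.

\paragraph{Step 1a.}
Let $K=2k+m$, and let $G$ be an invertible $K\times K$ matrix over $\F_2$. Encode
$m$ qubits into $K$ by appending $\ket+^{\otimes k}\ket0^{\otimes k}$ and applying
the unitary $\ket w\mapsto\ket{Gw}$. Setting $0$ now measures $\sigma_z$ and
setting $1$ measures $\sigma_x$. For $b\in\F_2^m$ and $r\in\F_2^k$, define
\[
C_0(b,r)=G\,(b,r,0),\qquad C_1(b,r)=(G^{-1})^{\mathsf T}(b,0,r).
\]
If the whole block uses setting $s$, its outcome string is $C_s(b,r)$. Here $b$ is
the result of measuring the $m$ encoded qubits with setting $s$, and $r$ is
uniformly random.

Say that a string $\xi\in\{0,1\}^K$ of settings \emph{reads $s$} if every
$C_s(b,r)$ with $b\neq0$ has more than $d$ ones in the positions where $\xi$ equals
$s$. In that case we decode an outcome string as $b$ if, in those positions, it is
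within distance $d/4$ of some $C_s(b,r)$. By linearity, $b$ is unique, and strings
decoded to different values differ in more than $d/2$ places. By no-signalling,
the settings in the other positions do not affect the quantum statistics of the
positions used. So decoding reproduces the measurement of the encoded qubits with
setting $s$, including its correlations with other blocks.

\paragraph{Step 1b.}
If $G$ is uniformly random, each $C_s(b,r)$ with $b\ne0$ is a uniformly random
nonzero vector. Suppose that $\xi$ equals $s$ in $K'$ positions. A union bound
over $(b,r)$ gives
\begin{equation}\label{eq:union}
\Pr_G[\xi\text{ does not read }s]\ \le\ 2^{k+m-K'}\sum_{l\le d}\binom Kl .
\end{equation}

\paragraph{Step 2.}
We choose a distribution $\nu$ for the settings of a block, and a random path in
$\{0,1\}^K$. Under $\nu$, the Hamming weight $w$ has a distribution $\pi(w)$, and
the string is uniform given its weight. For the path, choose a weight $w_0$ and,
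independently, a uniformly random ordering of the $K$ positions. The path visits
the strings with ones in the first $w$ positions of this ordering, for
$w=w_0,\dots,K-w_0$. Call its endpoints $\xi^0$ and $\xi^1$. We arrange the
following, for a fixed matrix $G$ and positive numbers $\gamma,\kappa$.
\begin{enumerate}
\item[(P1)] With probability at least $1/2$, both $\xi^0$ reads $0$ and $\xi^1$
reads $1$.
\item[(P2)] $\Pr[\xi^s=\xi]\le\nu(\xi)/\gamma$ for all $s$ and $\xi$.
\item[(P3)] The path uses each edge $\{\xi,\xi'\}$ with probability at most
$(\nu(\xi)+\nu(\xi'))/\kappa$.
\end{enumerate}
There are $E_w=(K-w)\binom Kw=(w+1)\binom K{w+1}$ edges between weights $w$ and
$w+1$. Each is used with probability at most $1/E_w$, and satisfies
\[
\nu(\xi)+\nu(\xi')=\frac{(K-w)\pi(w)+(w+1)\pi(w+1)}{E_w}.
\]
Thus (P3) holds if $(K+1)\pi(w)\ge\kappa$ for every weight $w$ that the path can
visit.

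For part (a), take $k=7m$, $K=15m$, $d=m$ and $w_0=0$. Let $\pi$ be the equal
mixture of the point mass at $0$, the point mass at $K$, and the uniform
distribution on $\{0,\dots,K\}$. Then (P2) and (P3) hold with $\gamma=\kappa=1/3$.
For each endpoint, the bound~\eqref{eq:union} is at most $2^{-7m}(15e)^m<1/2$.
Some $G$ therefore works for both endpoints, which gives (P1).

For part (b), take $m$ large, $k=m^2$, $K=2m^2+m$ and
$d=\lfloor m/\log_2(K+1)\rfloor$. Let $\nu$ be uniform, and let $w_0$ be uniform on
the $m$ integers from $k-3m+1$ to $k-2m$. Every weight visited is within
$4m=O(\sqrt K)$ of $K/2$. By Stirling's formula it has $\pi(w)\ge\gamma/m$, for an
absolute constant $\gamma>0$. This gives (P2), and (P3) with $\kappa=\gamma m$. For
each endpoint we have $K'\ge k+3m$, so~\eqref{eq:union} is at most
$2^{-2m}(K+1)^d\le2^{-m}$. Averaging over $G$ shows that some $G$ satisfies (P1).

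\paragraph{Step 3.}
We define the state. Let $\ket\phi$ be a unit eigenvector of
\[
\sigma_z\otimes\sigma_z+\sigma_z\otimes\sigma_x+\sigma_x\otimes\sigma_z
-\sigma_x\otimes\sigma_x
\]
with eigenvalue $2\sqrt2$. Measure it with settings $s,t$, and ask that the two
outcomes add up to $st$ modulo $2$. The four probabilities of failure sum to
$2-\sqrt2<0.6$.

Take $m$ left blocks and $m$ right blocks, each of $K$ parties. For all $u$ and
$v$, put the $v$th encoded qubit of left block $u$ and the $u$th encoded qubit of
right block $v$ in the state $\ket\phi$. Choose $m$ as large as possible subject to
$2mK\le n$, and give any remaining parties $\ket0$. Let $\mu$ be the distribution
on contexts in which the blocks are independent with law $\nu$ and the remaining
settings are fair coins. In part (b), $\mu$ is uniform.

\paragraph{Step 4a.}
Fix a response model. For distinct blocks $B$ and $B'$, draw a context from $\mu$
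and, independently, a path. Replace the settings of $B$ first by $\xi^0$ and then
by $\xi^1$, keeping $\lambda$ fixed. Let $D(B,B')$ be the expected number of
outcomes in $B'$ that differ between these two contexts. The triangle inequality
along the path, followed by (P3), gives
\begin{equation}\label{eq:path}
\kappa\,D(B,B')\ \le\ \E_{x\sim\mu}\sum_{j\in B}\sum_{i\in B'}\Delta_{ij}(x).
\end{equation}

\paragraph{Step 4b.}
Let $B$ be a left block and $B'$ a right block. Draw independent paths for them,
with endpoints $\xi^0,\xi^1$ and $\zeta^0,\zeta^1$, and draw all other settings
from $\mu$. Consider the four contexts in which $B$ uses $\xi^s$ and $B'$ uses
$\zeta^t$. By (P1), with probability at least $1/4$, each $\xi^s$ reads $s$ and
each $\zeta^t$ reads $t$. Fix any such choice of contexts.

Say that a context passes if both blocks can be decoded and the two decoded bits
belonging to their shared copy of $\ket\phi$ add up to $st$ modulo $2$. In the
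quantum phenomenon, the four probabilities of failure sum to less than $0.6$. In
part (a), Markov's inequality shows that errors add at most
$4\cdot2\cdot4p_0K/d=480\,p_0$ to this sum. In both parts, all four contexts
therefore pass with probability at least $1/5$ over $\lambda$.

When they do, the decoded bit of one block must change at some point when only the
settings of the other block change. Otherwise the four relations would add up to
$0=1$. Such a change alters more than $d/2$ outcomes.

There are four comparisons of this kind: the outcomes of $B'$ as $s$ changes, for
each $t$, and the outcomes of $B$ as $t$ changes, for each $s$. Averaged over all
the random choices, their four Hamming distances have a sum of at least
$\frac14\cdot\frac15\cdot\frac d2$. By (P2), each of the first two has expectation
at most $D(B,B')/\gamma$, and each of the last two at most $D(B',B)/\gamma$. Hence
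\begin{equation}\label{eq:blocks}
D(B,B')+D(B',B)\ \ge\ \frac{\gamma d}{80}.
\end{equation}

\paragraph{Step 5.}
Summing~\eqref{eq:blocks} over the $m^2$ pairs of blocks and
using~\eqref{eq:path}, we obtain
\begin{equation}
\E_{x\sim\mu}\,I(x)\ \ge\ \frac{\kappa\gamma\,m^2d}{80}.
\end{equation}
In part (a), the right-hand side is $m^3/720$ and $m=\Theta(n^{1/2})$. Some context
attains at least the average, which proves (a). In part (b), the right-hand side
is $\Omega(m^4/\log m)$ and $m=\Theta(n^{1/3})$, which proves (b). \QED

\subsection{Proofs of the propositions and of Corollary~\ref{cor:dag}}

\paragraph{Proof of Proposition~\ref{prop:normal}.}
Let $U$ consist of the settings and their ancestors. Delete the settings from the
moral graph of the sub-DAG on $U$. For each connected component $S$ of what
remains, let $\partial S$ be the set of settings that were adjacent to $S$.

The distribution of $U$ is $\prod_{v\in U}P(v\mid\Pa(v))$, and the variables in
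each factor form a clique of the moral graph. Each factor therefore involves only
settings, or only variables in a single set $S\cup\partial S$. Conditional on a
context $x$, the components are thus independent, and the law of $S$ depends on
$x$ only through $x_{\partial S}$. Given $U$, the other nodes are generated by
their original mechanisms.

Let $\lambda$ consist of independent uniform seeds, one for each component and one
for each node outside $U$. Given $x$, sample each component $S$ from
$x_{\partial S}$ and its seed. Then sample each node outside $U$, in topological
order, from its parents and its seed. The resulting outcomes $F(x,\lambda)$ have
the required distribution.

Suppose that $F_i$ depends on $x_j$, where $j\neq i$. Then there is a directed path
to $A_i$, all of whose nodes after the first lie outside $U$, that starts either
at $X_j$ or in a component $S$ with $X_j\in\partial S$. In the second case the path
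may consist of $A_i$ alone. Either way, $X_j$ is joined to $A_i$ by a path that
avoids the other settings, in the moral graph of the sub-DAG formed by $A_i$, the
settings and their ancestors. By the criterion of Section~\ref{sec:cms}, there is
a hidden connection $j\to i$. \QED

\paragraph{Proof of Proposition~\ref{prop:upper}.}
No-signalling gives
\[
\mc{P}(a|x)=\prod_i\mc{P}(a_i\mid a_1,\dots,a_{i-1},x_1,\dots,x_i).
\]
Sampling the outcomes in this order from independent seeds gives a response model
with $\Delta_{ij}=0$ for $j>i$. The same factorisation defines a classical causal
model, once we add a latent variable that is the only parent of each setting and
has no other children. Let $j>i$. In the moral graph that decides whether $j\to i$
is a hidden connection, the only neighbour of $X_j$ is this latent variable, and
all of its neighbours are settings. So there is no such connection. \QED

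\paragraph{Proof of Corollary~\ref{cor:dag}.}
Apply Proposition~\ref{prop:normal} to each $\Gamma_k$, and include the index $k$
in $\lambda$. This gives a response model of $\mc{Q}$ in which $\Delta_{ij}$ is at
most the total weight of the $\Gamma_k$ with a hidden connection $j\to i$. Now
apply Theorem~\ref{thm:main}. \QED

\section{Conclusion}\label{sec:conclusion}

The single fine-tuned connection guaranteed by~\cite{PC} can be improved, for
suitable $n$-qubit experiments, to $\Omega(n^2)$ connections of constant strength,
and no Bell experiment with $n$ parties requires a higher order. In this measure,
qubits with two Pauli settings are within a constant factor of the most demanding
no-signalling correlations. The usual quantum explanation of the same
experiments, by a common source and local measurements, has no hidden connection.

The result also bears on the question in~\cite{PC} of whether fine-tuning can be
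tested robustly. The proof of Theorem~\ref{thm:main} uses only the passing
probabilities~\eqref{eq:pass}, in $m^2$ contexts. It does not assume that the
observed data are exactly no-signalling, and the tolerated error rate does not
decrease with $n$. Our constants are, however, far too small for a practical test.

Two questions remain. First, strength has been defined here for response models.
For a general causal graph, Corollary~\ref{cor:dag} bounds the number of hidden
connections and how often they are present. It would be useful to have a version
for a measure defined directly on retrocausal or superdeterministic mechanisms.
Second, the largest total influence that can be forced in a single context lies
between $\Omega(n^{3/2})$ and $O(n^2)$, and for uniformly random settings it lies
between $\Omega(n^{4/3}/\log n)$ and $O(n^2)$. We have not determined either
exponent.

\end{document}
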